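# Revenue Maximization with a Single Sample of Correlated Bidders

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study auctions for a seller who has observed one past valuation profile and knows nothing else about the distribution that produced it. Known guarantees for such a seller rely on independent valuations or on symmetry among the bidders. We show that one shape assumption, log-concavity of the joint distribution, can replace both.

Our main result applies to every downward-closed multi-parameter environment, including combinatorial auctions with complements. Values may be correlated across outcomes and across bidders, with either sign and any strength. We give a dominant-strategy, ex post individually rational auction whose expected revenue is at least $1/37$ of the expected optimal welfare. In single-parameter environments, posting the sample as prices earns $1/8$. The key idea is to allocate according to the *sum* of the bids and the sample. Conditioned on this sum, the sample remains informative about each winner, however rare the event that made her win. We also obtain constant guarantees for interdependent values without single-crossing.

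**Categories and Subject Descriptors:** F.0 [Theory of Computation]: General

**General Terms:** Algorithms, Economics, Theory

**Keywords:** Prior-Independent Auctions, Correlated Values, Log-Concavity

## 1. INTRODUCTION

### Auctions Without Independence.

Dhangwatnotai, Roughgarden, and Yan [10] showed that a seller needs remarkably little data. Suppose that bidders have single-parameter values, drawn independently from distributions with monotone hazard rates. Run the VCG mechanism, and then require each winner to beat one sample from her own distribution. In every downward-closed environment, this earns a quarter of the optimal welfare in expectation.

Independence is central to their argument. It fixes the bids of everyone but one bidder, and uses the fact that the sample and that bidder's value still have the same distribution. With correlated bidders this fails. A bidder may win precisely because an unusual shock has raised her value along with those of her allies. A sample from an ordinary day then says little about what she will pay.

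Learning the correlations is no easy remedy. Correlated item values can force exponential sample complexity even for one buyer [12], and estimating a log-concave density takes a number of samples exponential in the dimension [19].

### Our Approach.

We keep a shape assumption and give up the structural ones. The list of all values of all bidders for all outcomes is drawn from an unknown *log-concave* distribution. Examples include any Gaussian conditioned on the nonnegative orthant, the uniform distribution on any convex body in that orthant, and any nonnegative linear factor model with nonnegative log-concave factors.

> *Can one auction, given one sample, collect a constant fraction of the optimal welfare for every log-concave distribution and every downward-closed environment?*

Welfare bounds the revenue of every individually rational mechanism. Such an auction therefore competes even with a seller who knows the distribution and exploits its correlations fully, as in Crémer and McLean [8].

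### Our Results.

The answer is yes. Our main contribution is the *Pooled Sample* mechanism, which earns at least a $7/256>1/37$ fraction of the expected optimal welfare (Theorem 3.6). The constant does not depend on the number of bidders, the number of outcomes, or the strength of the correlations. No two bidders need be alike, and valuations need not be subadditive. To our knowledge, no constant guarantee in this generality was known even with polynomially many samples.

Second, in single-parameter environments a simpler mechanism earns a $1/8$ fraction (Theorem 3.4). It can use any approximation algorithm, monotone or not. In contrast, VCG with the sample as reserve prices can lose a logarithmic factor (Example 3.3).

Third, we revisit the model of [10] in which the sample is another bidder's bid. For symmetric unimodal distributions, the guarantee of [10] holds with the same constant and no independence (Theorem 3.9).

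Fourth, we show that hazard rate conditions on all marginal and conditional distributions cannot replace joint log-concavity, with any number of samples (Theorem 3.10).

Finally, we obtain fractions of $1/4$ and $1/8$ for two broad classes of interdependent valuations (Theorem 4.2).

We do not know the best constants in Theorems 3.4 and 3.6, and our results do not cover general regular distributions.

### The Main Ideas.

Let $\mathbf v$ be the valuations and $\mathbf s$ the sample. Conditioning on the other bids destroys the symmetry between $\mathbf v$ and $\mathbf s$. Conditioning on $\mathbf v+\mathbf s$ preserves it, and preserves log-concavity as well. Given the entire sum, each of its coordinates is therefore split between value and sample at least as evenly as by a uniformly random cut. Since $\mathbf v+\mathbf s\ge\mathbf v$, the best allocation for the sum is worth at least the optimal welfare. These two facts settle the single-parameter case.

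A multi-parameter bidder can influence *which* outcome she receives, so we cannot simply charge her the sample's value for it. We instead ask her to beat an inflated copy of the sample. If she succeeds, she pays a fixed share of the sample's value. She may always fail, because the sample may prefer a very different outcome. In that case, raising her weight in the objective makes her pay for the same disagreement. A random weight collects revenue in both cases.

### Further Related Work.

The closest work is [10], together with its extension by Roughgarden and Talgam-Cohen [25] to interdependent values. The latter treats symmetric bidders in matroid environments, under conditions that include single-crossing. When the distribution is known, approximately optimal auctions for correlated or interdependent bidders appear in [7, 11, 21, 24]. In particular, Li [21] uses a hazard rate condition on conditional distributions. Hartline [18] surveys robust mechanism design.

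Prior-independent multi-parameter auctions have been developed for independent item values with unit-demand or additive bidders [1, 9, 16, 26]. For unrestricted correlation among items, simple mechanisms have no finite guarantee [3, 17]. Positive results are known for graphical models, with bounds that depend on their parameters [4, 5].

Our tentative allocation is an affine maximizer [23], and using a sample to set an entry fee follows Goldner and Karlin [16]. Exploiting the symmetry between a value and a sample is standard [10, 27], as is the log-concavity of a summand given the sum. Caplin and Nalebuff [6] used multivariate log-concavity to study price competition. What is new here is to let the sum determine the allocation, and to find truthful prices that collect a constant share of it.

## 2. PRELIMINARIES

### Environments.

There are $n$ bidders. Bidder $i$ has a finite set $O_i$ of *outcomes*, including a null outcome $\emptyset$. An environment specifies a set $\mathcal F\subseteq O_1\times\cdots\times O_n$ of feasible allocations. We assume that each outcome occurs in some feasible allocation. We also assume that $\mathcal F$ is *downward-closed*: replacing any bidder's outcome by $\emptyset$ preserves feasibility. Combinatorial auctions, matching markets, and excludable public projects all fit this description.

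A valuation is a function $v_i:O_i\to\mathbb R_+$ with $v_i(\emptyset)=0$. We regard a profile $\mathbf v$ as one vector with a coordinate for each bidder-outcome pair, and write
$$\mathrm{OPT}(\mathbf v)=\max_{\mathbf o\in\mathcal F}\sum_i v_i(o_i).$$
The environment is *single-parameter* if each bidder has one non-null outcome. We then treat $v_i$ as a number and allocations as sets of winners.

### Truthful Mechanisms.

Unless stated otherwise, $\mathbf v$ and the sample $\mathbf s$ are independent draws from one unknown distribution over profiles. A mechanism sees $\mathbf s$ and the bids, and chooses an allocation and payments. Utilities are quasi-linear.

We call a mechanism *truthful* if, for every sample and every outcome of its coins, truthful bidding is a dominant strategy, yields nonnegative utility, and results in nonnegative payments. In particular, the sample need not be secret.

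### Log-Concave Distributions.

A distribution on $\mathbb R^N$ is *log-concave* if it is a point mass, or if it has a density with concave logarithm on the affine hull of its support. Such distributions have finite means. Products of log-concave distributions are log-concave, and we use one further closure property.

**Lemma 2.1 (Prékopa [22], Borell [2])** *The image of a log-concave distribution under a linear map is log-concave.*

Thus, if the item values of additive bidders are jointly log-concave, so are their values for bundles. The same holds if bidders also have nonnegative bonuses for sets of complementary items, provided that item values and bonuses are jointly log-concave.

Let $\tau$ be a permutation of the coordinates that is its own inverse. A distribution is *$\tau$-unimodal* if it is a mixture of $\tau$-invariant log-concave distributions. We use two examples.

- Two independent draws $(\mathbf v,\mathbf s)$ from a log-concave distribution are $\tau$-unimodal, where $\tau$ exchanges the draws.
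- Any $\tau$-invariant *quasi-concave* density, meaning one with convex superlevel sets, is $\tau$-unimodal. It is a mixture of the uniform distributions on those sets.

A distribution $F$ on $\mathbb R_+$ has a *monotone hazard rate (m.h.r.)* if $-\ln(1-F)$ is convex. An m.h.r. variable can be written as $g(\theta)$, where $\theta$ is exponential and $g$ is nonnegative, nondecreasing, and concave.

## 3. REVENUE GUARANTEES WITH CORRELATED VALUES

Section 3.1 presents the mechanism. Section 3.2 develops the probabilistic part of the analysis in the single-parameter case, and Section 3.3 proves the main theorem. Sections 3.4–3.6 give extensions and a lower bound.

### 3.1 The Pooled Sample Mechanism

**Definition 3.1 (Pooled Sample)** Given bids $\mathbf v$ and a sample $\mathbf s$, let $\mathbf S=\mathbf v+\mathbf s$.

1. Independently for each bidder, set $\lambda_i=4/3$ with probability $1/4$, and $\lambda_i=1$ otherwise.
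2. Choose a tentative allocation $\mathbf o\in\mathcal F$ maximizing $\sum_i\lambda_iS_i(o_i)$, breaking ties in a fixed order.
3. For each bidder $i$ and outcome $a\in O_i$, define
$$h_i(a)=\max_{\mathbf o'\in\mathcal F:\,o'_i=a}\ \sum_{j\ne i}\lambda_jS_j(o'_j),\qquad T_i=\max_{a\in O_i}\Big[\tfrac43s_i(a)+h_i(a)\Big],$$
and the price
$$p_i(a)=\frac{T_i-h_i(a)}{\lambda_i}-s_i(a).$$
4. If $v_i(o_i)\ge p_i(o_i)$, bidder $i$ receives $o_i$ and pays $p_i(o_i)$. Otherwise she receives $\emptyset$ and pays nothing.

Here $T_i$ is the value that the objective would reach if bidder $i$'s term were replaced by $\frac43s_i$. She keeps her outcome exactly when the actual objective reaches $T_i$.

**Proposition 3.2** *The Pooled Sample mechanism is feasible and truthful.*

PROOF. Feasibility follows from downward closure. By the definition of $T_i$,
$$p_i(a)\ge\Big(\frac{4}{3\lambda_i}-1\Big)s_i(a)\ge0.\tag{1}$$
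The prices $p_i(\cdot)$ do not depend on bidder $i$'s bid. Moreover,
$$v_i(a)-p_i(a)=\frac{\lambda_iS_i(a)+h_i(a)-T_i}{\lambda_i},\tag{2}$$
and step (2) gives her an outcome maximizing $\lambda_iS_i(a)+h_i(a)$. A truthful bid therefore gets her the best of the following options: any outcome $a$ at price $p_i(a)$, or nothing at price zero. Every other bid gets her one of the same options. □

### 3.2 Warm-Up: Single-Parameter Environments

We first show what goes wrong if the sample is used only after the winners have been chosen.

**Example 3.3** There are $N$ groups of $N$ bidders, and the feasible sets are the subsets of a single group. All bidders in group $g$ have value $X_g$, where the $X_g$ are independent exponentials with mean 1. This distribution is log-concave, and the expected optimal welfare is at least $N\ln N$.

Run VCG and then apply the sample as reserve prices. Let $X$ be the second-highest group value and $X+D$ the highest, so that $D$ is exponential and independent of $X$. A winner's VCG payment is $(X-(N-1)D)^+$, which has expectation at most $\mathbf E[X^2]/(2N-2)=o(1)$. Her reserve has expectation 1. The expected revenue is thus at most $(1+o(1))N$, an $O(1/\log n)$ fraction of the welfare.

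The *Sample Prices* mechanism lets the sample choose the winners. Say that bidder $i$ *accepts* if $v_i\ge s_i$. The mechanism serves a feasible set of accepting bidders with maximum $\sum_i s_i$, breaking ties in a fixed order, and charges each winner $s_i$. A bid matters only through the decision to accept, so the mechanism is truthful.

We state its guarantee for a class that contains both the log-concave distributions and the products of m.h.r. distributions.

**Theorem 3.4 (Single-Parameter Environments)** *Let $v_i=g_i(\theta_i)$, where $\boldsymbol\theta$ is log-concave on $\mathbb R_+^n$ and each $g_i:\mathbb R_+\to\mathbb R_+$ is nondecreasing with $g_i(tx)\ge t\,g_i(x)$ for $t\in[0,1]$. In every downward-closed single-parameter environment, the expected revenue of Sample Prices is at least $\frac18\mathbf E[\mathrm{OPT}(\mathbf v)]$.*

All of our uses of log-concavity go through the next lemma.

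**Lemma 3.5 (Even Splitting)** *Let $Z$ be a nonnegative $\tau$-unimodal random vector, and let $\Sigma=Z+\tau Z$. Let $\ell$ be a linear form with nonnegative coefficients, which may depend on $\Sigma$. Put $X=\ell(Z)$ and $w=\ell(\Sigma)$. Conditioned on $\Sigma$, the variable $X$ is distributed symmetrically about $w/2$, and*
$$\mathbf E[X\mid\Sigma]=\frac w2,\qquad \mathbf E[\min\{X,w-X\}\mid\Sigma]\ge\frac w4,\tag{3}$$
$$\mathbf E[(cw-X)^+\mid\Sigma]\le\frac{c^2w}{2}\quad\text{for every }c\in[0,1].\tag{4}$$

PROOF. The conclusions are preserved by mixtures, since we can also condition on the mixing variable. So assume that $Z$ is log-concave and $\tau$-invariant. A point mass is immediate. Otherwise, let $f$ be the density of $Z$ on the affine hull $L$ of its support. The function $\sqrt{f\cdot(f\circ\tau)}$ is log-concave and equals $f$ almost everywhere, so we may assume $f=f\circ\tau$.

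The sets $L_\sigma=\{z\in L:z+\tau z=\sigma\}$ are parallel affine subspaces. By Fubini's theorem, the law of $Z$ given $\Sigma=\sigma$ has density proportional to $f$ on $L_\sigma$, or is a point mass if $L_\sigma$ is a point. This law is log-concave. It is also invariant under $\tau$, which acts on $L_\sigma$ as the reflection $z\mapsto\sigma-z$.

By Lemma 2.1, the conditional law of $X$ is log-concave and symmetric about $w/2$. Since $X\ge0$, it is supported in $[0,w]$. Such a law is a mixture of uniform distributions on intervals centered at $w/2$, possibly of length zero. We can therefore represent it as
$$X=RY+(1-R)\,w/2,$$
where $Y$ is uniform on $[0,w]$ and $R\in[0,1]$ is independent of $Y$. For every convex $\phi$,
$$\mathbf E[\phi(X)]\le\mathbf E[R]\,\mathbf E[\phi(Y)]+\mathbf E[1-R]\,\phi(w/2)\le\mathbf E[\phi(Y)].$$
The mean in (3) follows from symmetry. Taking $\phi(x)=-\min\{x,w-x\}$ and $\phi(x)=(cw-x)^+$ gives the two inequalities. □

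*Proof of Theorem 3.4:* Write $s_i=g_i(\theta'_i)$, and condition on $\boldsymbol\sigma=\boldsymbol\theta+\boldsymbol\theta'$. Let $y_i=s_i\mathbf 1[v_i\ge s_i]$ and $m_i=\min\{\theta_i,\theta_i'\}$. Then $y_i\ge g_i(m_i)\mathbf 1[\theta_i\ge\theta_i']$. If $\sigma_i>0$, Lemma 3.5 gives
$$\mathbf E[y_i\mid\boldsymbol\sigma]\ge\tfrac12\mathbf E[g_i(m_i)\mid\boldsymbol\sigma]\ge\frac{g_i(\sigma_i)}{2\sigma_i}\,\mathbf E[m_i\mid\boldsymbol\sigma]\ge\frac{g_i(\sigma_i)}8.$$
If $\sigma_i=0$, then $y_i=g_i(\sigma_i)$ and the bound is trivial.

Let $W$ be a feasible set maximizing $\sum_{i\in W}g_i(\sigma_i)$. This set is determined by $\boldsymbol\sigma$, and the sum is at least $\mathrm{OPT}(\mathbf v)$ because $\boldsymbol\sigma\ge\boldsymbol\theta$. The mechanism could serve the accepting members of $W$, so its revenue is at least $\sum_{i\in W}y_i$. Taking expectations proves the theorem. □

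### 3.3 General Downward-Closed Environments

#### Statement of Main Result.

**Theorem 3.6 (General Environments)** *For every downward-closed environment and every log-concave distribution over valuation profiles, the expected revenue of the Pooled Sample mechanism is at least $\frac{7}{256}\mathbf E[\mathrm{OPT}(\mathbf v)]$.*

#### A Bound for One Bidder.

Let $w_i$ be the pooled value $S_i(o_i)$ of the tentative outcome that bidder $i$ would get if her weight were $4/3$. It is determined by $\mathbf S$ and $\boldsymbol\lambda_{-i}$.

**Lemma 3.7** *For either value of $\lambda_i$, the tentative outcome satisfies $S_i(o_i)\le w_i$. Conditioned on $\mathbf S$ and $\boldsymbol\lambda_{-i}$, the expected payment of bidder $i$ is at least $\frac7{256}w_i$.*

PROOF. Condition on $\mathbf S$ and $\boldsymbol\lambda_{-i}$ throughout, and drop the subscript $i$. The function $h$ is now fixed. So are the bidder's tentative outcomes $a$ under weight $4/3$ and $b$ under weight $1$. What remains random is her weight and the way that $S$ splits into $v$ and $s$, and these are independent.

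We have $w=S(a)$, and optimality gives
$$\tfrac43S(a)+h(a)\ge\tfrac43S(b)+h(b),\qquad S(b)+h(b)\ge S(a)+h(a).\tag{5}$$
Adding the two inequalities shows that $S(b)\le w$, which is the first claim.

Let $A$ and $B$ be her payments under weights $4/3$ and $1$, respectively.

*Weight $4/3$.* Since $S\ge s$, we have $\frac43S(a)+h(a)\ge T$. By (2) she always keeps her outcome, so
$$A=\tfrac34\big(T-h(a)\big)-s(a).\tag{6}$$

*Weight $1$.* Let $\Delta=S(b)+h(b)-T$. By (2) she keeps her outcome exactly when $\Delta\ge0$. By (1),
$$B\ge\tfrac13s(b)\,\mathbf 1[\Delta\ge0].\tag{7}$$

We bound $\Delta$ from both sides. The second inequality in (5), together with (6), gives
$$\Delta\ge w+h(a)-T=w-\tfrac43s(a)-\tfrac43A.\tag{8}$$
Since $T\ge\frac43s(b)+h(b)$,
$$\Delta\le S(b)-\tfrac43s(b).\tag{9}$$

We claim that, for every realization of $s$,
$$B\ge\tfrac14\Delta-\tfrac23\Big(\tfrac38S(b)-s(b)\Big)^+.\tag{10}$$
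If $\Delta<0$, the right-hand side is negative. If $\Delta\ge0$, then (7) and (9) give
$$\tfrac14\Delta-B\le\tfrac14S(b)-\tfrac23s(b)=\tfrac23\Big(\tfrac38S(b)-s(b)\Big).$$
This proves (10). Substituting (8) into it,
$$B+\tfrac13A\ge\tfrac14w-\tfrac13s(a)-\tfrac23\Big(\tfrac38S(b)-s(b)\Big)^+.\tag{11}$$

The outcomes $a$ and $b$ are fixed by the conditioning, so Lemma 3.5 applies to $s(a)$ and $s(b)$, with $Z=(\mathbf v,\mathbf s)$. By (3), $\mathbf E[s(a)]=w/2$. By (4),
$$\mathbf E\Big[\Big(\tfrac38S(b)-s(b)\Big)^+\Big]\le\tfrac9{128}S(b)\le\tfrac9{128}w.$$
Taking expectations in (11) yields
$$\mathbf E\big[B+\tfrac13A\big]\ge\Big(\frac14-\frac16-\frac3{64}\Big)w=\frac7{192}w.$$
Her expected payment is $\mathbf E[\frac34B+\frac14A]$, which is $3/4$ of the left-hand side. □

#### Proof of Main Result (Theorem 3.6).

By Lemma 3.7, it suffices to show that $\sum_i\mathbf E[w_i]\ge\mathbf E[\mathrm{OPT}(\mathbf v)]$. Let $\bar\lambda$ be the common mean of the weights, and let $\mathbf o^*$ be a welfare-maximizing allocation for $\mathbf v$. Both $w_i$ and $v_i(o^*_i)$ are independent of $\lambda_i$. Hence
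$$\begin{aligned}
\bar\lambda\sum_i\mathbf E[w_i]&=\mathbf E\Big[\sum_i\lambda_iw_i\Big]\ge\mathbf E\Big[\sum_i\lambda_iS_i(o_i)\Big]\\
&\ge\mathbf E\Big[\sum_i\lambda_iS_i(o_i^*)\Big]\ge\mathbf E\Big[\sum_i\lambda_iv_i(o_i^*)\Big]=\bar\lambda\,\mathbf E[\mathrm{OPT}(\mathbf v)].
\end{aligned}$$
The three inequalities use the first claim of Lemma 3.7, the choice of $\mathbf o$, and $\mathbf s\ge0$, in that order. □

**Remark 3.8 (Dependent Samples)** The proof uses only that $(\mathbf v,\mathbf s)$ is $\tau$-unimodal, where $\tau$ exchanges the two profiles. The sample may therefore be correlated with the bids. For instance, any symmetric quasi-concave density for the pair will do, whatever its tails.

### 3.4 Samples from Within the Market

In the model of [10] there is no historical data. Single-parameter bidders have public attributes, each shared by at least $\kappa\ge2$ bidders. The *Single Sample* mechanism of [10] removes one uniformly random reserve bidder of each attribute and runs VCG on the rest. A VCG winner is served if her bid is at least that of her attribute's reserve bidder. She pays the larger of that bid and her VCG payment.

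**Theorem 3.9** *Suppose that the joint distribution is log-concave or has a quasi-concave density, and that it is invariant under exchanging any two bidders with the same attribute. In every downward-closed single-parameter environment, the expected revenue of Single Sample is at least $\frac14\cdot\frac{\kappa-1}{\kappa}\,\mathbf E[\mathrm{OPT}(\mathbf v)]$.*

PROOF. Each bidder is removed with probability at most $1/\kappa$. As in [10], the expected welfare of the VCG step is therefore at least $\frac{\kappa-1}\kappa\mathbf E[\mathrm{OPT}(\mathbf v)]$.

Fix the reserve bidders and a remaining bidder $i$, with reserve bidder $j$. Let $\tau$ exchange $i$ and $j$, and condition on $\mathbf v+\tau\mathbf v$. This fixes $w=v_i+v_j$ and all other values, and hence the VCG threshold $t$ of bidder $i$.

Suppose that $t\ge w/2$. Whenever $i$ wins the VCG step, $v_i\ge t\ge v_j$. She is then served and pays at least $w/2\ge v_i/2$.

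Suppose that $t<w/2$. Whenever $v_i\ge v_j$, she is served and pays at least $v_j$. By Lemma 3.5 her expected payment is at least $w/8$, while her expected value is $w/2$.

In both cases she pays at least a quarter of her expected contribution to the VCG welfare. Summing over bidders completes the proof. □

A multi-parameter version follows from Remark 3.8, under the same assumptions. Randomly pair up the bidders of each attribute, and use a random member of each pair as the sample for the other. Discard the samples and any unpaired bidders. Each bidder remains with probability at least $1/3$, so Pooled Sample earns at least a $7/768$ fraction of the expected optimal welfare.

### 3.5 Computationally Efficient Variants

In Sample Prices, any $c$-approximation algorithm can select the winners from the weights $y_i$, with non-accepting bidders removed from its output. All accepting bids of a bidder produce the same input, so the mechanism is truthful even if the algorithm is not monotone. The guarantee becomes $1/(8c)$. The corresponding reduction in [10] requires a truthful algorithm.

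In Pooled Sample, the maxima in steps (2) and (3) can be taken over any fixed compact range of allocations, or of lotteries over allocations. Suppose that the range always contains a $c$-approximation to the optimal welfare. Taking $\mathbf o^*$ to be the best point of the range gives the guarantee $7/(256c)$. For lotteries, Lemma 3.5 applies because expected values are nonnegative linear forms, and truthfulness holds in expectation.

For example, consider combinatorial auctions with $m$ goods in which each bidder has an explicit list of bundles. The range of Lavi and Swamy [20] yields a polynomial-time mechanism that earns an $\Omega(1/\sqrt m)$ fraction of the welfare.

### 3.6 Hazard Rate Conditions Do Not Suffice

One might hope to assume only that each value is m.h.r., both marginally and given the other values. The next result rules this out, even when the benchmark is the optimal revenue.

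**Theorem 3.10** *Let $n\ge8$ and $K=\lfloor\log_2\ln n\rfloor$. For every $m$ and every truthful single-item mechanism that uses $m$ samples, there is a distribution such that:*

*(a) each value is exponential, and its conditional distribution given the others is a point mass;*

*(b) a truthful mechanism that knows the distribution earns at least $K/2$;*

*(c) the given mechanism earns at most $11$.*

PROOF. Let $Q(u)=-\ln(1-u)$. For $k=1,\ldots,K$, the set $\{u:2^k\le Q(u)<2^{k+1}\}$ is an interval in $(1/2,1)$ of length at least $1/(2n)$. Choose a subinterval $J_k$ of length $2^{-k}/(2n)$.

Let $M$ be a large multiple of $n2^K$. Cut $[0,1/2)$ into $M$ *low* cells, and each $J_k$ into $2^{-k}M/n$ *high* cells, all half-open and of the same length. There are fewer than $M$ pairs consisting of a bidder and a high cell. Choose a uniformly random injection from these pairs to the low cells.

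Let $\pi_i$ be the bijection of $[0,1)$ that exchanges, by translation, each high cell $C$ with the low cell assigned to $(i,C)$. For each fixed injection, define a distribution by $v_i=Q(\pi_i(U))$, where $U$ is uniform on $[0,1)$. Each $\pi_i$ preserves measure, and any one value determines $U$. This gives (a).

Call bidder $i$ *special* if $U$ lies in a low cell assigned to her. At most one bidder is special. For each $k$, there is a special bidder with value in $[2^k,2^{k+1})$ with probability $2^{-k-1}$, so the expected welfare is at least $K/2$. A seller who knows the injection can infer each value from another bidder's bid. Running a second-price auction and then applying the inferred value as a reserve extracts the entire welfare. This gives (b).

For (c), we average over the injection. Bidders who are not special have values at most $Q(U)$, so together they pay at most $\mathbf E[Q(U)]=1$.

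Reveal the uniform variables behind the $m$ samples, along with the assignments involving the cells that contain them. This determines the samples. It exposes at most $mn$ low cells, and at most $m$ high cells of each bidder. The event that $U$ lies in an exposed low cell contributes at most $2^{K+1}mn/M$ to the revenue, which is at most 1 for large $M$.

Otherwise, condition on $U$ and on bidder $i$ being special. The other bids are fixed, and the high cell that determines $v_i$ is uniform among her unexposed ones. There are at least $M/(2n)-m$ of these. At most $4M/(nt)$ of them can give a value of $t$ or more. For large $M$, therefore, $\Pr[v_i\ge t]\le9/t$ for all $t>0$. A truthful mechanism offers her a price that does not depend on her bid, so she pays at most 9 in expectation.

The average revenue is at most 11, so some injection satisfies (c). □

## 4. REVENUE GUARANTEES WITH INTERDEPENDENT VALUES

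So far each bidder has known her own valuation. Now suppose that bidder $i$ knows only a signal $\theta_i\ge0$. Her value for outcome $a$ is a public nonnegative function $v_i(a;\boldsymbol\theta)$, nondecreasing in every signal and zero for $a=\emptyset$. Write $\mathrm{OPT}(\boldsymbol\theta)$ for the optimal welfare. The seller has one independent sample $\boldsymbol\theta'$ of the signal profile.

The standard requirement here is *ex post truthfulness*: when the others report truthfully, doing so is optimal for each bidder and gives her nonnegative utility. In the worst case over signals, no such mechanism guarantees more than a $1/n$ fraction of the welfare [14]. Known constant guarantees assume a form of single-crossing [14, 21, 25] or submodularity over signals [15]. We need neither.

### 4.1 The Capped Signals Mechanism

**Definition 4.1 (Capped Signals)** Given reports $\boldsymbol\theta$ and a sample $\boldsymbol\theta'$:

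1. Set $z_i=\min\{\theta_i,\theta'_i\}$ for every bidder $i$.
2. Choose a welfare-maximizing allocation $\mathbf o$ for the signals $\mathbf z$, breaking ties in a fixed order.
3. If $\theta_i\ge\theta_i'$, bidder $i$ receives $o_i$ and pays $v_i(o_i;\theta'_i,\boldsymbol\theta_{-i})$. Otherwise she receives $\emptyset$ and pays nothing.

### 4.2 Analysis

**Theorem 4.2 (Interdependent Values)** *In every downward-closed environment, Capped Signals is ex post truthful. Its expected revenue is at least:*

*(a) $\frac14\mathbf E[\mathrm{OPT}(\boldsymbol\theta)]$, if the signals are independent and m.h.r. and $v_i(a;\boldsymbol\theta/2)\ge v_i(a;\boldsymbol\theta)/2$ for all $i$, $a$, and $\boldsymbol\theta$;*

*(b) $\frac18\mathbf E[\mathrm{OPT}(\boldsymbol\theta)]$, if the signals are jointly log-concave and each $v_i(a;\cdot)$ is a maximum of affine functions with nonnegative coefficients.*

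Part (a) allows signals to be perfect complements, as when a value is the minimum of many signals. Part (b) includes weighted sums and maxima of correlated signals.

PROOF. All reports of at least $\theta_i'$ give bidder $i$ the same outcome at the same price. By monotonicity, this offer has nonnegative utility if $\theta_i\ge\theta_i'$ and nonpositive utility otherwise. Lower reports give utility zero. The mechanism is therefore ex post truthful.

Since $(\theta_i',\boldsymbol\theta_{-i})\ge\mathbf z$, the revenue is at least $\sum_iv_i(o_i;\mathbf z)\mathbf 1[\theta_i\ge\theta_i']$. Exchanging $\boldsymbol\theta$ and $\boldsymbol\theta'$ preserves their joint distribution and leaves $\mathbf z$ and $\mathbf o$ unchanged. Each indicator equals 1 either before or after the exchange. The expected revenue is thus at least $\frac12\mathbf E[\mathrm{OPT}(\mathbf z)]$.

For (a), the m.h.r. condition gives
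$$\Pr[z_i>t]=\Pr[\theta_i>t]^2\ge\Pr[\theta_i>2t].$$
By independence, $\mathbf z$ can be coupled to dominate a copy of $\boldsymbol\theta/2$ in every coordinate. Hence
$$\mathbf E[\mathrm{OPT}(\mathbf z)]\ge\mathbf E[\mathrm{OPT}(\boldsymbol\theta/2)]\ge\tfrac12\mathbf E[\mathrm{OPT}(\boldsymbol\theta)].$$

For (b), let $\boldsymbol\sigma=\boldsymbol\theta+\boldsymbol\theta'$. Lemma 3.5 gives $\mathbf E[\mathbf z\mid\boldsymbol\sigma]\ge\boldsymbol\sigma/4$. The function $\mathrm{OPT}$ is itself a maximum of affine functions with nonnegative coefficients. By Jensen's inequality and monotonicity,
$$\mathbf E[\mathrm{OPT}(\mathbf z)]\ge\mathbf E[\mathrm{OPT}(\boldsymbol\sigma/4)]\ge\tfrac14\mathbf E[\mathrm{OPT}(\boldsymbol\theta)].\qquad\square$$

The analysis in part (a) is tight for one bidder whose value equals her exponential signal. As in Section 3.5, step (2) may use any $c$-approximation algorithm, at the cost of a factor of $c$.
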